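# Variance Convergence in Gaussian Belief Propagation and the Probability That a Random Signing Is One-Sided Ramanujan

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convergence of the variances in Gaussian belief propagation (BP) depends on the magnitudes of the couplings but not on their signs. Positive definiteness of the precision matrix depends on both. This paper shows that the first property forces the second for many sign patterns, even on the boundary of the convergence region. Suppose the variances converge to positive values on a graph with $N$ nodes, girth $\gamma$ and feedback vertex number $\tau$. Then independent uniform signs give a positive definite matrix with probability at least $\max\{e^{-4\tau},e^{-4N/\gamma},\det(\mathbf I-\mathbf J)^2\}$, where $\mathbf J$ is the Jacobian of the variance recursion at its limit. On every connected graph with two disjoint cycles, the exponent $\tau$ is optimal up to a logarithmic factor for worst-case magnitudes. The result turns the existence theorem of Marcus, Spielman and Srivastava into a counting theorem. For fixed $d\ge3$, random signings of a sequence of $d$-regular graphs have largest eigenvalue at most $2\sqrt{d-1}$ with probability $e^{-o(N)}$ if and only if the graphs have $o(N)$ cycles of each fixed length. The probability is at least inverse polynomial when there are $O((d-1)^\ell/\ell)$ cycles of length $\ell$, uniformly in $\ell$.**

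***Index Terms*—Convergence, Gaussian belief propagation, matching polynomial, positive definiteness, Ramanujan graph, random signing.**

## I. Introduction

Gaussian BP estimates the marginals of a Gaussian distribution by passing messages along the graph of its precision matrix $\mathbf P$. When it converges, its means are exact and its variances are approximate [2]. Walk-summability guarantees convergence, and it is equivalent to $\mathbf P$ staying positive definite under *every* change of the off-diagonal signs [3], [4].

The variances converge in a larger region. Su and Wu [1] described it exactly, boundary included, by the nonemptiness of a convex set $\mathcal S$, which a semi-definite program (SDP) can test. The fixed points between the two thresholds were recently studied in [5]. However, $\mathcal S$ does not involve the signs, and it describes an infinite computation tree. This leaves the question of what $\mathcal S\ne\emptyset$ says about the finite models on which the algorithm runs. How many of the sign patterns that share a convergent variance recursion are valid, that is, positive definite?

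With a constant diagonal, this is a question about Ramanujan graphs. The new eigenvalues of a 2-lift of a graph are those of a signed adjacency matrix [6]. Marcus, Spielman and Srivastava [7] proved that some signing is *one-sided Ramanujan*: its largest eigenvalue is at most the spectral radius of the universal cover. The degree form of this bound now has a polynomial-time construction [8] and, for bipartite graphs, an elementary proof [9]. The two-sided version is false [9], [10].

On a connected $d$-regular graph, existence alone gives a random signing a success probability of only $2^{-(dN/2-N+1)}$. High-probability bounds are known for suitably tree-like graphs, but they exceed $2\sqrt{d-1}$ by a margin [11]. The exact threshold has been reached for random regular graphs, with signs [12] and without [13]. For prescribed graphs of fixed degree $d\ge3$, we know of no earlier subexponential lower bound at the threshold.

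In this paper, each cycle $C$ receives a weight $u_C$ computed from the converged messages. We prove, for every graph and all magnitudes, that

$$\mathcal S\neq\emptyset\quad\Longrightarrow\quad \Pr\{\mathbf P\succ0\}\ \ge\ \exp\Big(-4\sum_C u_C\Big).\tag{1}$$

We also prove that the cycles through any one node have total weight at most one. The exponent is therefore controlled by the girth, or by the feedback vertex number, whatever the degrees are. A version of (1) holds for independent centered couplings with four moments. The Ramanujan bounds follow by applying (1) at the boundary of the convergence region.

The proof has two parts. We first show that the invalid matrices make a nonpositive contribution to $\mathbb E\det\mathbf P$. We then bound $\mathbb E(\det\mathbf P)^2$ using the BP messages.

Several ingredients come from earlier work:

- Averaging over the signs at one vertex is also the basic step in [9], and we claim no novelty for it.
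- The induction on ratios follows Heilmann and Lieb [14] and resembles Shearer's treatment of the local lemma [15].
- The mean determinant is the matching polynomial [16], and cycle expansions of the second moment appear in [17].
- Second moments of determinants are combined with Jensen's formula in [18] to bound eigenvalues up to constant factors.
- Determinants of non-backtracking matrices arise as corrections to Gaussian BP in [19].

Section II sets up the model, and Section III studies the converged messages. The main bound is proved in Section IV, and its sharpness in Section V. Section VI gives the consequences for Ramanujan signings. Exact examples and conclusions occupy Sections VII and VIII.

*Notation:* Vector inequalities are entrywise. The spectral radius is $\rho(\cdot)$ and the largest eigenvalue is $\lambda_{\max}(\cdot)$. The principal submatrix on a set $U$ is $\mathbf P_U$, and $U-i$ means $U\setminus\{i\}$. The empty matrix is positive definite with determinant one. Cycles are simple and unoriented, and disjoint cycles share no node. The girth $\gamma$ is the length of a shortest cycle, and $\tau$ is the least number of nodes meeting all cycles.

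## II. Gaussian Belief Propagation With Random Couplings

Let $G=(\mathcal V,E)$ be a simple graph with $N$ nodes and neighbor sets $\mathcal N(i)$. A *profile* assigns a number $D_i>0$ to each node and a magnitude $a_{ij}=a_{ji}>0$ to each edge. For $s\in\{\pm1\}^E$, put

$$\mathbf P_s=\operatorname{diag}(D_1,\dots,D_N)-\mathbf A_s,\tag{2}$$

where $[\mathbf A_s]_{ij}=s_{ij}a_{ij}$ on edges and all other entries vanish. A *random signing* is a uniformly distributed $s$.

More generally, a real symmetric random matrix $\mathbf P$ *has this profile* if the entries $p_{ij}$, $i\le j$, are independent, the off-diagonal entries vanish outside $E$, and

$$\mathbb Ep_{ii}=D_i,\qquad \mathbb Ep_{ij}=0,\qquad \mathbb Ep_{ij}^2=a_{ij}^2\quad(ij\in E).\tag{3}$$

Gaussian BP keeps one arriving precision for each ordered pair of neighbors. For every matrix (2), these precisions follow the same recursion $\mathbf v(t+1)=\mathbf g(\mathbf v(t))$, $\mathbf v(0)=\mathbf 0$. The updating function and the belief variances are

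$$g_{ij}(\mathbf w)=-\frac{a_{ij}^2}{D_i+\sum_{k\in\mathcal N(i)\setminus j}w_{ki}},\qquad \sigma_i^2(t)=\frac1{D_i+\sum_{k\in\mathcal N(i)}v_{ki}(t)}.\tag{4}$$

Let $\mathcal W$ be the set on which all denominators of $\mathbf g$ are positive. On $\mathcal W$, each $g_{ij}$ is negative, non-decreasing and concave [1, Prop. 1]. Following [1], define

$$\mathcal S=\Big\{\mathbf w\in\mathcal W:\ \mathbf w\le\mathbf g(\mathbf w),\ \ D_i+\sum_{k\in\mathcal N(i)}w_{ki}>0\ \text{ for all } i\Big\}.\tag{5}$$

The necessary and sufficient convergence condition of [1, Thm. 4] is $\mathcal S\ne\emptyset$.

We do not assume that any $\mathbf P_s$ is valid, so we recall the part of the argument that we need. If $\mathbf w\in\mathcal S$, monotonicity gives $\mathbf w\le\mathbf v(t+1)\le\mathbf v(t)$ by induction. Thus $\mathbf v(t)$ decreases to a fixed point $\mathbf v^*<\mathbf 0$, which is the largest element of $\mathcal S$. The variances increase to finite positive limits $\sigma_i^2$.

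## III. Analysis of the Converged Messages

Throughout Sections III and IV, we assume $\mathcal S\ne\emptyset$.

### A. Cycle Weights and Their Properties

Define

$$y_{ij}=D_i+\sum_{k\in\mathcal N(i)\setminus j}v^*_{ki},\qquad u_{ij}=\frac{a_{ij}^2}{y_{ij}y_{ji}}=\frac{v^*_{ij}v^*_{ji}}{a_{ij}^2}.\tag{6}$$

The number $u_{ij}$ is the squared correlation coefficient of the converged pair belief on the edge $ij$. The weight of a cycle and the total cycle weight are

$$u_C=\prod_{e\in C}u_e,\qquad L=\sum_Cu_C.\tag{7}$$

Let $\mathbf J$ be the Jacobian of $\mathbf g$ at $\mathbf v^*$. Its entry in row $(i,j)$ and column $(k,i)$ is $a_{ij}^2/y_{ij}^2$ for $k\in\mathcal N(i)\setminus j$, and its other entries are zero.

*Proposition 1:* These quantities have the following properties.

P1) $0<u_{ij}<1$, and $u_{ij}\le w_{ij}w_{ji}/a_{ij}^2$ for every $\mathbf w\in\mathcal S$.

P2) Along either orientation of a cycle $C$, the product of the numbers $a_{ij}^2/y_{ij}^2$ equals $u_C$.

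P3) $\rho(\mathbf J)\le1$.

*Proof:* Since $v^*_{ji}=-a_{ij}^2/y_{ji}$, we have

$$0<\sigma_i^{-2}=y_{ij}+v^*_{ji}=y_{ij}(1-u_{ij}).\tag{8}$$

Together with $\mathbf w\le\mathbf v^*<\mathbf 0$, this proves P1). It also gives $a_{ij}^2/y_{ij}^2=u_{ij}\sigma_i^2/\sigma_j^2$. The variance ratios cancel around a cycle, which proves P2).

Suppose $\rho(\mathbf J)>1$. Take a nonzero $\mathbf z\ge\mathbf 0$ with $\mathbf J\mathbf z=\rho(\mathbf J)\mathbf z$, and put $\mathbf w=\mathbf v^*+\epsilon\mathbf z$. If $z_{ij}>0$, then for small $\epsilon>0$,

$$g_{ij}(\mathbf w)=v^*_{ij}+\epsilon\rho(\mathbf J)z_{ij}+O(\epsilon^2)\ge w_{ij}.$$

If $z_{ij}=0$, monotonicity gives $g_{ij}(\mathbf w)\ge v^*_{ij}=w_{ij}$. Hence $\mathbf w\in\mathcal S$, which contradicts the maximality of $\mathbf v^*$. ■

### B. Bounds on the Total Cycle Weight

A graph may have exponentially many cycles. Nevertheless, their weights always form a fractional packing.

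*Theorem 1:* For every node $i$, $\sum_{C\ni i}u_C\le1$. Moreover,

$$L\le\min\{\tau,N/\gamma\},\qquad e^{-2L}\ge\det(\mathbf I-\mathbf J)\ge0.\tag{9}$$

*Proof:* Let $T=\sum_{C\ni i}u_C$, and consider any sequence of $k$ cycles through $i$. The two orientations of a cycle leave $i$ by different edges. We can therefore orient the cycles one after another so that their concatenation never reverses the edge just used.

The resulting non-backtracking walk has length at most $kN$. Cutting it at its visits to $i$ recovers the sequence, so different sequences give different walks. By P2),

$$T^k\le\Big(\max_{(j,l)}\frac{a_{jl}^2}{y_{jl}^2}\Big)\sum_{\ell=1}^{kN}\mathbf 1^T\mathbf J^{\ell-1}\mathbf 1 .$$

By P3), the right side grows at most polynomially in $k$. Hence $T\le1$.

Summing over a smallest set of nodes meeting all cycles gives $L\le\tau$. Summing over all nodes gives

$$\sum_C|C|\,u_C\le N,\tag{10}$$

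and so $L\le N/\gamma$.

If $\rho(\mathbf J)=1$, then $1$ is an eigenvalue of the nonnegative matrix $\mathbf J$, and the determinant vanishes. Otherwise, $-\ln\det(\mathbf I-\mathbf J)=\sum_{\ell\ge1}\operatorname{tr}(\mathbf J^\ell)/\ell$. A cycle of length $\ell$ contributes $2\ell u_C$ to $\operatorname{tr}(\mathbf J^\ell)$, so this sum is at least $2L$. ■

## IV. Lower Bound on the Probability of Positive Definiteness

### A. First Moment on the Positive Definite Cone

For $F\subseteq E$, absorb the edges outside $F$ into the diagonal by setting

$$D_i^F=D_i+\sum_{k\in\mathcal N(i):\,ik\notin F}v^*_{ki}.$$

For $U\subseteq\mathcal V$, define the matching polynomial

$$\mu_F(U)=\sum_{\mathcal M}\ \prod_{e\in\mathcal M}(-a_e^2)\prod_{i\in U\text{ unmatched}}D_i^F,\tag{11}$$

where $\mathcal M$ ranges over the matchings formed by edges of $F$ inside $U$. We write $\mu=\mu_E$.

*Lemma 1:* Let $Z$ be a real function on the subsets of $\mathcal V$ such that $Z(\emptyset)=1$ and, for all $i\in U$,

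$$Z(U)\ge D_iZ(U-i)-\sum_{k\in\mathcal N(i)\cap U}a_{ik}^2Z(U-i-k).\tag{12}$$

Then $Z$ and all the $\mu_F$ are positive, and

$$\frac{Z(U)}{Z(U-i)}\ge\frac{\mu_F(U)}{\mu_F(U-i)}\qquad(F\subseteq E,\ i\in U).\tag{13}$$

*Proof:* The proof is given in Appendix A. ■

Note that $\mu$ satisfies (12) with equality, so the lemma applies to $Z=\mu$. It also applies to the determinant restricted to valid matrices.

*Theorem 2:* Let $\mathbf P$ have the given profile, and let $Z(U)=\mathbb E[\det\mathbf P_U\,1\{\mathbf P_U\succ0\}]$. Then

$$Z(\mathcal V)\ge\mu(\mathcal V)>0,\qquad Z(\mathcal V-i)\le\sigma_i^2Z(\mathcal V).\tag{14}$$

*Proof:* Fix $i\in U$ and put $W=U-i$. The matrix $\mathbf P_U$ is positive definite exactly when $\mathbf P_W\succ0$ and $\det\mathbf P_U>0$. Therefore

$$\det\mathbf P_U\,1\{\mathbf P_U\succ0\}\ge\det\mathbf P_U\,1\{\mathbf P_W\succ0\}.$$

Expansion along row and column $i$ gives

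$$\det\mathbf P_U=p_{ii}\det\mathbf P_W-\sum_{k,l\in W}p_{ik}p_{il}[\operatorname{adj}\mathbf P_W]_{kl}.$$

Row $i$ is independent of $\mathbf P_W$. Averaging over it with (3), we obtain

$$Z(U)\ge D_iZ(W)-\sum_{k\in\mathcal N(i)\cap W}a_{ik}^2\,\mathbb E\big[\det\mathbf P_{W-k}\,1\{\mathbf P_W\succ0\}\big].$$

The event $\{\mathbf P_W\succ0\}$ is contained in $\{\mathbf P_{W-k}\succ0\}$, on which $\det\mathbf P_{W-k}>0$. The last expectation is thus at most $Z(W-k)$, and (12) holds.

Now apply Lemma 1. Taking $F=E$ and multiplying (13) along a chain from $\emptyset$ to $\mathcal V$ proves the first claim. For $F=\emptyset$, the right side of (13) is $\sigma_i^{-2}$, which proves the second. ■

### B. Second Moment

Assume now that the diagonal entries have finite variances and the couplings have finite fourth moments. Define

$$\Xi=\prod_{i\in\mathcal V}\big(1+\sigma_i^4\operatorname{Var}p_{ii}\big)\prod_{e\in E}\Big(1+\frac{\operatorname{Var}(p_e^2)}{a_e^4}\frac{u_e^2}{(1-u_e)^2}\Big)\prod_C\Big(1+\frac{4u_C}{(1+u_C)^2}\Big).\tag{15}$$

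*Lemma 2:* $\mathbb E\det\mathbf P=\mu(\mathcal V)$ and $\mathbb E(\det\mathbf P)^2\le\Xi\,\mu(\mathcal V)^2$.

*Proof:* We expand the determinant into orthogonal terms and then bound each term by Lemma 1.

Call a node, an edge or a cycle of $G$ a *piece*, and attach to the pieces the centered variables

$$\xi_i=p_{ii}-D_i,\qquad \xi_e=a_e^2-p_e^2,\qquad \xi_C=2(-1)^{|C|-1}\prod_{e\in C}p_e .$$

In the permutation expansion of $\det\mathbf P$, a fixed point contributes $D_i+\xi_i$ and a transposition contributes $-a_e^2+\xi_e$. The two orientations of a longer cycle together contribute $\xi_C$. Collecting the deterministic factors gives

$$\det\mathbf P=\sum_{\mathcal K}\mu(\mathcal V\setminus V_{\mathcal K})\prod_{K\in\mathcal K}\xi_K,\tag{16}$$

where $\mathcal K$ ranges over the families of node-disjoint pieces and $V_{\mathcal K}$ is the set of nodes they cover.

A family is determined by the set of matrix entries that it involves. For two different families, some entry therefore occurs in exactly one of them, through a factor of mean zero. By independence, the terms of (16) are orthogonal. Hence $\mathbb E\det\mathbf P=\mu(\mathcal V)$ and

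$$\mathbb E(\det\mathbf P)^2=\sum_{\mathcal K}\mu(\mathcal V\setminus V_{\mathcal K})^2\prod_{K\in\mathcal K}\mathbb E\xi_K^2.\tag{17}$$

Fix $\mathcal K$, and let $F$ be the set of edges of its pieces. Apply (13) with $Z=\mu$ while deleting the nodes of $V_{\mathcal K}$ one at a time. Since $\mu_F$ factors over the components of $(\mathcal V,F)$,

$$\frac{\mu(\mathcal V)}{\mu(\mathcal V\setminus V_{\mathcal K})}\ge\frac{\mu_F(\mathcal V)}{\mu_F(\mathcal V\setminus V_{\mathcal K})}=\prod_{K\in\mathcal K}m_K,\tag{18}$$

where $m_K$ is the value of $\mu_F$ on the nodes of $K$. For a node, $m_i=\sigma_i^{-2}$. For an edge $e=ij$, $m_e=y_{ij}y_{ji}-a_e^2=a_e^2(1-u_e)/u_e$.

For a cycle $C$ with nodes $1,\dots,\ell$, indexed modulo $\ell$, put

$$\mathbf M_t=\begin{bmatrix}D_t^F&-a_{t-1,t}^2\\1&0\end{bmatrix}.$$

Then $m_C=\operatorname{tr}(\mathbf M_\ell\cdots\mathbf M_1)$. Indeed, in the expansion of the trace, using the second row of $\mathbf M_t$ corresponds to matching $t$ with $t+1$. The fixed-point equation $y_{t,t+1}=D_t^F-a_{t-1,t}^2/y_{t-1,t}$ reads

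$$\mathbf M_t\begin{bmatrix}y_{t-1,t}\\1\end{bmatrix}=y_{t-1,t}\begin{bmatrix}y_{t,t+1}\\1\end{bmatrix}.$$

So the product has the eigenvalue $Y=\prod_ty_{t,t+1}$. Its determinant is $a_C^2$, where $a_C=\prod_{e\in C}a_e$. By P2), $a_C^2/Y^2=u_C$, and hence

$$m_C=Y+\frac{a_C^2}Y=a_C\frac{1+u_C}{\sqrt{u_C}}.$$

Finally, $\mathbb E\xi_C^2=4a_C^2$. Insert (18) into (17) and drop the requirement that the pieces be disjoint. This yields

$$\frac{\mathbb E(\det\mathbf P)^2}{\mu(\mathcal V)^2}\le\prod_K\Big(1+\frac{\mathbb E\xi_K^2}{m_K^2}\Big)=\Xi.\qquad■$$

### C. The Probability Bound

*Theorem 3:* Suppose $\mathcal S\ne\emptyset$. Every random matrix with the given profile and with $\Xi<\infty$ satisfies $\Pr\{\mathbf P\succ0\}\ge1/\Xi$. In particular, for a random signing,

$$\Pr\{\mathbf P_s\succ0\}\ \ge\ e^{-4L}\ \ge\ \max\big\{e^{-4\tau},\ e^{-4N/\gamma},\ \det(\mathbf I-\mathbf J)^2\big\}.\tag{19}$$

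*Proof:* By Theorem 2 and the Cauchy–Schwarz inequality,

$$\mu(\mathcal V)^2\le Z(\mathcal V)^2\le\Pr\{\mathbf P\succ0\}\ \mathbb E(\det\mathbf P)^2.\tag{20}$$

Lemma 2 gives the first claim. For a random signing, the first two products in (15) equal one, so $\Xi\le e^{4L}$. Theorem 1 completes the proof. ■

The same argument compares the converged variances with the true ones.

*Corollary 1:* Under the assumptions of Theorem 3, let $\delta>0$. With probability at least $\delta^2/((1+\delta)^2\Xi)$, the matrix $\mathbf P$ is valid and

$$\frac1N\sum_{i}\frac{[\mathbf P^{-1}]_{ii}}{\sigma_i^2}\le1+\delta.$$

*Proof:* Let $\mathbb Q$ be the probability measure with density $\det\mathbf P\,1\{\mathbf P\succ0\}/Z(\mathcal V)$. By Cramer's rule and (14),

$$\mathbb E_{\mathbb Q}[\mathbf P^{-1}]_{ii}\le Z(\mathcal V-i)/Z(\mathcal V)\le\sigma_i^2.$$

Markov's inequality shows that the stated event $\mathcal B$ has $\mathbb Q(\mathcal B)\ge\delta/(1+\delta)$. As in (20), $\mathbb Q(\mathcal B)^2\le\Xi\Pr(\mathcal B)$. ■

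## V. Sharpness of the Bound

### A. Necessity of the Convergence Condition at Large Girth

The next statement is a form of the Alon–Boppana–Greenberg bound [20]. We include a short proof based on the concavity of $\mathbf g$.

*Proposition 2:* Let $\gamma\ge2R+2$ for an integer $R\ge1$. If $\mathbf P_s\succ0$ for one signing $s$, then $\mathcal S\neq\emptyset$ after every $D_i$ is multiplied by $1+1/R$.

*Proof:* For $t\le R$, the ball of radius $t$ around $i$ induces a tree, and its principal submatrix is positive definite. Eliminating its nodes from the leaves inward reproduces (4), with last pivot $1/\sigma_i^2(t)$. Thus $\mathbf v(t)\le\mathbf 0$ is well defined, and

$$D_i+\sum_{k\in B}v_{ki}(t)>0\qquad(B\subseteq\mathcal N(i),\ t\le R).$$

Put $\hat{\mathbf w}=\frac1R\sum_{t=0}^{R-1}\mathbf v(t)$ and $\mathbf w=\hat{\mathbf w}+\mathbf v(R)/R$. Concavity gives $\mathbf g(\hat{\mathbf w})\ge\mathbf w$. The displayed inequality gives

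$$(1+1/R)D_i+\sum_{k\in B}w_{ki}>D_i+\sum_{k\in B}\hat w_{ki}>0.$$

Hence the updating function of the new profile is at least $\mathbf g(\hat{\mathbf w})$ at $\mathbf w$, and $\mathbf w$ belongs to the new set $\mathcal S$. ■

Suppose the diagonal is scaled down on a graph of large girth. At least $2^{|E|}e^{-4N/\gamma}$ signings remain valid for as long as the variances converge. After a further relative decrease of $O(1/\gamma)$, none is valid.

### B. The Worst-Case Probability on a Given Graph

Let $\pi(G)$ be the infimum of $\Pr\{\mathbf P_s\succ0\}$ over all profiles with $\mathcal S\ne\emptyset$ on subgraphs of $G$. Let $\nu$ be the largest number of disjoint cycles in $G$.

Consider a subgraph $H$ with some disjoint cycles whose contraction turns $H$ into a tree $T$. Two of these cycles are *linked* if the path between them in $T$ passes through no other contracted cycle. A cycle is *positive* if the product of its signs is $+1$.

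*Lemma 3:* There is a profile on $H$ with $\mathcal S\ne\emptyset$ for which $\mathbf P_s$ is invalid whenever two linked cycles are both positive.

*Proof:* The construction is given in Appendix B. ■

*Theorem 4:* For every connected graph with $\nu\ge2$,

$$e^{-4\tau}\le\pi(G)\le(3/4)^{(\nu-1)/3}.\tag{21}$$

Consequently, $c\,\tau/\ln\tau\le-\ln\pi(G)\le4\tau$ for an absolute constant $c>0$.

*Proof:* The lower bound in (21) follows from Theorem 3, since $\tau$ cannot increase on passing to a subgraph.

For the upper bound, contract $\nu$ disjoint cycles and take a minimal tree containing the contracted nodes. All its $m\ge2$ leaves are contracted cycles. The signs of the cycles are independent and uniform. We apply Lemma 3 in two ways.

First, keep only the leaf cycles, and delete one edge from each of the others. All $m$ remaining cycles are pairwise linked, so a valid signing has at most one positive cycle. Thus

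$$\pi(G)\le(m+1)2^{-m}\le(3/4)^{m-1}.$$

Second, keep all the cycles and root the tree at a leaf. Each of the $\nu-m$ non-leaf cycles selects a linked cycle below it. No cycle is selected twice, because it is linked to at most one of its ancestors. The selected pairs form disjoint paths, so at least $(\nu-m)/2$ of the pairs are mutually disjoint. Thus $\pi(G)\le(3/4)^{(\nu-m)/2}$.

Since $\max\{m-1,(\nu-m)/2\}\ge(\nu-1)/3$, we obtain (21). The last claim follows from $\nu\le\tau$ and the Erdős–Pósa theorem [21], which states that $\tau=O(\nu\ln\nu)$ for $\nu\ge2$. ■

*Remark 1:* Apply (21) to a chain of $N/\gamma$ disjoint cycles of length $\gamma$, joined by single edges. This shows that the exponent $N/\gamma$ in (19) is optimal up to a constant factor.

## VI. Relationship With Ramanujan Signings

### A. Probability at the Exact Threshold

For connected $G$, let $\rho_T$ be the norm of the weighted adjacency operator on the universal cover, which is the infinite computation tree of [1], [3]. The theorem of [7] provides one signing with $\lambda_{\max}(\mathbf A_s)\le\rho_T$. The following result counts such signings.

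*Theorem 5:* Let $s$ be a random signing.

1) For every connected weighted graph,

$$\Pr\{\lambda_{\max}(\mathbf A_s)\le\rho_T\}\ge\exp(-4\min\{\tau,N/\gamma\}).$$

2) Suppose $G$ has unit weights, maximum degree at most $d$ with $d\ge3$, and $n_\ell$ cycles of length $\ell$. For every $\theta\ge0$,

$$\Pr\big\{\lambda_{\max}(\mathbf A_s)<2\sqrt{d-1}\cosh\theta\big\}\ge\exp\Big(-4\sum_\ell\frac{n_\ell\,e^{-2\theta\ell}}{(d-1)^\ell}\Big).\tag{22}$$

3) At $\theta=0$, the right side of (22) is at least $N^{-2K}$ if $n_\ell\le K(d-1)^\ell/(2\ell)$ for all $\ell$. For any finite girth, it is at least

$$\exp\Big(-3N\,\frac{1+\ln M}{M}\Big),\qquad M=(d-1)^{\lfloor(\gamma-1)/2\rfloor}.\tag{23}$$

*Proof:* 1) Take $D_i=x>\rho_T$. The operator $x\mathbf I-\mathbf A$ on the cover is positive with bounded inverse, and so is its restriction to any subtree. Cut a lift of the edge $ij$, and let $h_{ij}>0$ be the root entry of the inverse on the half-tree on the side of $i$.

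By the Schur complement formula, $w_{ij}=-a_{ij}^2h_{ij}$ is a fixed point of $\mathbf g$ in $\mathcal W$. Also, $x+\sum_kw_{ki}$ is the reciprocal of a diagonal entry of the inverse on the whole cover, so it is positive. Hence $\mathbf w\in\mathcal S$. Apply (19) and let $x\downarrow\rho_T$.

2) Take $D_i=2\sqrt{d-1}\cosh\theta$ and $w_{ij}=-e^{-\theta}/\sqrt{d-1}$. Every denominator of $\mathbf g(\mathbf w)$ is at least $e^\theta\sqrt{d-1}$, which exceeds $|w_{ij}|$. Thus $\mathbf w\in\mathcal S$, also when $\theta=0$. By P1), $u_e\le e^{-2\theta}/(d-1)$, and (19) gives (22).

3) The first claim follows from $\sum_{\ell=3}^N1/\ell\le\ln N$. For the second, let $f_\ell(i)$ be the number of oriented $\ell$-cycles starting at $i$, divided by $d(d-1)^{\ell-1}$.

None of these walks is an initial segment of another. A non-backtracking walk has at most $d$ choices for its first step and $d-1$ for each later step. Hence $\sum_\ell f_\ell(i)\le1$.

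Put $r=\lfloor(\gamma-1)/2\rfloor$. Two nodes are joined by at most one path of length $r$, so an oriented cycle is determined by its first $\ell-r$ steps. Hence $f_\ell(i)\le1/M$. Splitting the sum at $\ell=M$ gives $\sum_\ell f_\ell(i)/\ell\le(1+\ln M)/M$. Therefore

$$\sum_\ell\frac{n_\ell}{(d-1)^\ell}=\frac d{2(d-1)}\sum_i\sum_\ell\frac{f_\ell(i)}\ell\le\frac{3N}4\cdot\frac{1+\ln M}M.\qquad■$$

If $G$ is a bipartite $d$-regular Ramanujan graph, the spectrum of $\mathbf A_s$ is symmetric. At $\theta=0$, these are then lower bounds on the probability that a uniformly random 2-lift of $G$ is exactly Ramanujan.

*Remark 2:* For every graph of maximum degree $d$, (23) is at least $\exp(-O(N\ln d/d))$. This is inverse polynomial when $d$ is proportional to $N$. For large $d$, the exponent is optimal up to the factor $\ln d$. Indeed, take $N/(d+1)$ disjoint copies of $K_{d+1}$. By edge universality [22], the success probability of each copy tends to a constant smaller than one.

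*Remark 3:* Two families of fixed degree illustrate (22).

In the configuration model,

$$\mathbb En_\ell=\frac{(d-1)^\ell}{2\ell}\prod_{k=0}^{\ell-1}\frac{d(N-k)}{dN-2k-1}\le\frac{(d-1)^\ell}{\ell},$$

and the graph is simple with probability bounded away from zero. By Markov's inequality, all but an $\epsilon$-fraction of $d$-regular graphs have success probability at least $N^{-K(d,\epsilon)}$.

For the bipartite Lubotzky–Phillips–Sarnak graphs [23] with fixed $d=p+1$, we have $N\le q^3$ and $p^{\gamma/2}\ge q^2/2$. The number of non-backtracking walks of length $\ell\ge\gamma$ from a node to itself is $O_\epsilon\big(p^{\epsilon\ell}(p^\ell/q^3+p^{\ell/2}/q)\big)$ [24, Sec. 4.4]. So $n_\ell p^{-\ell}=O_\epsilon(p^{\epsilon\ell})$. For $\ell\ge2\log_pN$, the Ramanujan property gives $2\ell n_\ell\le2p^\ell+dNp^{\ell/2}=O(p^\ell)$. Using the first estimate below this length and the second above it, a random 2-lift is Ramanujan with probability at least $\exp(-N^{o(1)})$.

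*Remark 4:* On a $d$-regular bipartite graph, the signings counted at $\theta=0$ also make the BP means converge, for every diagonal $D_i=2\sqrt{d-1}\cosh\theta$ with $\theta>0$. The linear message parameters follow an affine recursion [1, Sec. II]. Its matrix tends to $e^{-\theta}/\sqrt{d-1}$ times the signed non-backtracking matrix. By the signed Ihara–Bass formula [11], this limit has spectral radius $e^{-\theta}<1$.

### B. Necessary and Sufficient Condition for a Subexponential Probability

We use the measurable Kesten theorem [25]: for $d\ge3$, a unimodular random $d$-regular graph that is almost surely infinite, with adjacency norm at most $2\sqrt{d-1}$, is almost surely a tree.

*Theorem 6:* Fix $d\ge3$, and consider a sequence of $d$-regular graphs with $N\to\infty$. Then $\Pr\{\lambda_{\max}(\mathbf A_s)\le2\sqrt{d-1}\}=e^{-o(N)}$ if and only if $n_\ell=o(N)$ for every fixed $\ell$.

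*Proof:*

*Sufficient Condition:* Take $D_i=2\sqrt{d-1}$. By P1) and (10), $L\le\sum_{\ell<k}n_\ell+N/k$ for every $k$. Hence $L=o(N)$, and (19) applies.

*Necessary Condition:* Suppose $n_\ell\ge\epsilon N$ along a subsequence. Each node lies on at most $d^\ell$ cycles of length $\ell$, so a positive fraction of the nodes lie on one. Pass to a further subsequence with a local weak limit. This limit is unimodular, and with positive probability it is not a tree.

A finite $d$-regular graph has norm $d>2\sqrt{d-1}$. By [25], the limit therefore has norm greater than $2\sqrt{d-1}$ with positive probability. The norm is the supremum of the largest eigenvalues of the balls around the root. So, for some fixed $R$, a positive fraction of the radius-$R$ balls in the finite graphs have largest eigenvalue greater than $2\sqrt{d-1}$.

Since the degrees are bounded, we can choose $\Omega(N)$ disjoint balls of this kind. Independently, each has all its signs equal to $+1$ with probability at least a constant $c(d,R)>0$. Any such ball forces $\lambda_{\max}(\mathbf A_s)>2\sqrt{d-1}$. The success probability is thus $e^{-\Omega(N)}$ along the subsequence. ■

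### C. Consequences for Typical Signings

By concentration of measure, (19) also yields statements about almost all signings. For fixed magnitudes, define

$$\Psi(s)=\inf\Big\{\sum_iD_i:\ \mathbf P_s\succ0\Big\},\qquad \Phi=\inf\Big\{\sum_iD_i:\ \mathcal S\ne\emptyset\Big\}.$$

By duality, $\Psi(s)$ is the value of the standard SDP relaxation of $\max_{\mathbf x\in\{\pm1\}^N}\mathbf x^T\mathbf A_s\mathbf x$. This relaxation has been studied on random graphs and random lifts [26], [27]. In contrast, $\Phi$ ignores the signs and needs only the $2\times2$ and linear constraints of [1, Sec. V-B].

*Theorem 7:* Let $s$ be a random signing and let $t>0$.

1) Suppose $\mathcal S\ne\emptyset$. With probability at least $1-2e^{-t}$, one can delete at most $\sqrt{2|E|}\,(2\sqrt L+\sqrt t)$ nodes so that the remaining submatrices of $\mathbf P_s$ and $\mathbf P_{-s}$ are both positive definite.

2) Suppose $\gamma\ge2R+2$ for an integer $R\ge1$. With probability at least $1-e^{-t}$,

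$$\frac R{R+1}\Phi\le\Psi(s)\le\Phi+\Big(8\sum_{e\in E}a_e^2\Big)^{1/2}\big(2\sqrt{N/\gamma}+\sqrt t\big).$$

*Proof:* Suppose that flipping $s_e$ changes a function $f$ by at most $b_e$, and put $B=\frac12\sum_eb_e^2$. McDiarmid's inequality [28] bounds each tail of $f-\mathbb Ef$ beyond $x$ by $e^{-x^2/B}$. If $\Pr\{f\le f_0\}\ge e^{-4L}$, the lower tail gives $\mathbb Ef\le f_0+2\sqrt{BL}$. The upper tail then gives

$$\Pr\big\{f>f_0+\sqrt B(2\sqrt L+\sqrt t)\big\}\le e^{-t}.\tag{24}$$

For 1), let $f$ be the Hamming distance to the set of valid signings, so that $f_0=0$ and $B=|E|/2$. Apply (24) to $s$ and to $-s$. Delete one endpoint of each edge that has to be flipped.

For 2), the left inequality holds for every $s$ by Proposition 2. A flip of $s_{ij}$ is compensated by adding $2a_{ij}$ to $D_i$ and to $D_j$, so $b_e=4a_e$ is admissible for $f=\Psi$. For any diagonal with $\mathcal S\ne\emptyset$, apply (24) with $f_0=\sum_iD_i$ and $L\le N/\gamma$. Then let $f_0\downarrow\Phi$. ■

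In particular, fix $d\ge3$ and let the girth tend to infinity at any rate. With probability tending to one, a random signing satisfies the exact two-sided bound $\|\mathbf A_s\|<2\sqrt{d-1}$ after the deletion of $o(N)$ nodes.

## VII. Numerical Examples

The following two examples can be checked by hand. Both graphs are cubic, with unit magnitudes and $D_i=2\sqrt2$. They lie on the boundary of the convergence region, with $u_e=1/2$ and $\rho(\mathbf J)=1$, and neither is walk-summable. Signings that differ by a diagonal $\pm1$ conjugation are grouped into equally likely classes.

The graph $K_4$ has eight classes. One is invalid and has determinant $13-16\sqrt2$. Of the others, one has determinant $13+16\sqrt2$ and six have determinant $21$.

The graph $K_{3,3}$ has sixteen classes. One is invalid and has determinant $-64$. Of the others, nine have determinant $64$ and six have determinant $112$.

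| Graph | $\mathbb E\det\mathbf P_s$ | $\mathbb E(\det\mathbf P_s)^2$ | $1/\Xi$ | Bound from (20) | Exact probability |
|---|---|---|---|---|---|
| $K_4$ | 19 | 501 | 0.145 | 0.721 | 7/8 |
| $K_{3,3}$ | 74 | 7264 | 0.116 | 0.754 | 15/16 |

In both cases the invalid signings contribute negatively to the mean determinant, as Theorem 2 requires. The second moments agree with (17), since $501=19^2+4(4\cdot8+3)$ and $7264=74^2+4(9\cdot49+6)$.

## VIII. Conclusion

Convergence of the Gaussian BP variances was shown to imply an explicit lower bound on the probability that random signs give a valid model. The bound needs no margin and no assumption on the degrees. Its worst-case exponent is correct up to a logarithmic factor on every connected graph with two disjoint cycles. At the threshold, it counts one-sided Ramanujan signings and characterizes the regular graphs of fixed degree on which their proportion is subexponential.

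Two questions are left open. One is to close the logarithmic gap in Theorem 4. The other is whether the inverse-polynomial bound of Theorem 5 can be raised to a constant on connected expanders with few cycles.

## Appendix A
## Proof of Lemma 1

First, we show by induction on $|U|$ that $Z(U)>0$ and

$$\frac{Z(U)}{Z(U-i)}\ge D_i+\sum_{k\in\mathcal N(i)\cap U}v^*_{ki}\qquad(i\in U).\tag{25}$$

Let $k\in\mathcal N(i)\cap U$. Apply the induction hypothesis to the set $U-i$ and the node $k$. Since $\mathbf v^*<\mathbf 0$, it gives $Z(U-i)/Z(U-i-k)\ge y_{ki}$. Equivalently,

$$-a_{ik}^2\frac{Z(U-i-k)}{Z(U-i)}\ge v^*_{ki}.\tag{26}$$

Dividing (12) by $Z(U-i)>0$ now gives (25). Its right side is at least $\sigma_i^{-2}>0$, so $Z(U)>0$.

Next, splitting (11) according to the partner of $i$ gives

$$\mu_F(U)=D_i^F\mu_F(U-i)-\sum_{k\in U:\,ik\in F}a_{ik}^2\mu_F(U-i-k).\tag{27}$$

The restriction of $\mathbf v^*$ to $F$ is a fixed point for the diagonal $D^F$ on $(\mathcal V,F)$, with the same numbers $y_{ij}$ and $\sigma_i^2$. The preceding argument therefore applies to (27) and shows that $\mu_F>0$.

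Finally, we prove (13) by a second induction on $|U|$. Divide (12) by $Z(U-i)$. Use (26) for the edges outside $F$ and the induction hypothesis for the edges in $F$. Including the negative terms $v^*_{ki}$ with $k\notin U$ and $ik\notin F$ only lowers the bound. Hence

$$\frac{Z(U)}{Z(U-i)}\ge D_i^F-\sum_{k\in U:\,ik\in F}a_{ik}^2\frac{\mu_F(U-i-k)}{\mu_F(U-i)}=\frac{\mu_F(U)}{\mu_F(U-i)}.\qquad■$$

## Appendix B
## Proof of Lemma 3

For numbers $c_e\in(0,1)$ on the edges of $H$, define

$$a_e=\frac{c_e}{1-c_e^2},\qquad w_{ij}=-\frac{c_{ij}^2}{1-c_{ij}^2},\qquad D_i=1-\sum_{k\in\mathcal N(i)}w_{ki}.$$

The denominator of $g_{ij}(\mathbf w)$ is $1/(1-c_{ij}^2)$. So $\mathbf g(\mathbf w)=\mathbf w$, and $\mathbf w\in\mathcal S$ for every choice of the $c_e$. The quadratic form is

$$\mathbf x^T\mathbf P_s\mathbf x=\sum_ix_i^2+\sum_{e=ij}\frac{c_e^2(x_i^2+x_j^2)-2s_ec_ex_ix_j}{1-c_e^2}.\tag{28}$$

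Give all cycle edges a common value $c$. Give an edge of $T$ the value $\frac12b^{k/2}$, where $k\in\{0,1,2\}$ is the number of its ends that are contracted cycles. The parameters $b,c\in(0,1)$ are chosen below.

Let $\mathbf Q$ be the matrix of the form (28) on the tree $T$, with all signs positive. It is the precision matrix of the Gaussian Markov chain on $T$ with unit variances and edge correlations $c_e$. Each entry of $\mathbf Q^{-1}$ is therefore the product of the $c_e$ along a path. The restriction of $\mathbf Q^{-1}$ to the contracted cycles has the form

$$\mathbf K=\mathbf I+b\mathbf X+O(b^2),$$

where $X_{CC'}>0$ for linked pairs and all other entries of $\mathbf X$ are zero.

For a linked pair $C,C'$, minimize $\mathbf z^T\mathbf Q\mathbf z$ over vectors that equal $1$ at $C$ and $C'$ and $0$ at the other contracted cycles. By the Schur complement formula, the minimum is

$$(\mathbf e_C+\mathbf e_{C'})^T\mathbf K^{-1}(\mathbf e_C+\mathbf e_{C'})=2-2bX_{CC'}+O(b^2).$$

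Fix $b$ so small that this is less than $2$ for every linked pair.

Now suppose that $C$ and $C'$ are both positive. Deleting one edge from each cycle turns $H$ into a tree. After a diagonal $\pm1$ conjugation, we may thus assume that all signs are $+1$, except on one edge of each negative cycle. Lift the minimizer $\mathbf z$ to a vector $\mathbf x$ that is constant on each cycle. It vanishes on all negative cycles, so (28) gives

$$\mathbf x^T\mathbf P_s\mathbf x=\mathbf z^T\mathbf Q\mathbf z-2+(|C|+|C'|)\frac{1-c}{1+c}.$$

For $c$ close enough to one, this is negative for all linked pairs simultaneously. ■

## References

[1] Q. Su and Y.-C. Wu, "Convergence analysis of the variance in Gaussian belief propagation," *IEEE Trans. Signal Process.*, vol. 62, pp. 5119–5131, 2014.

[2] Y. Weiss and W. T. Freeman, "Correctness of belief propagation in Gaussian graphical models of arbitrary topology," *Neural Comput.*, vol. 13, pp. 2173–2200, 2001.

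[3] D. M. Malioutov, J. K. Johnson, and A. S. Willsky, "Walk-sums and belief propagation in Gaussian graphical models," *J. Mach. Learn. Res.*, vol. 7, pp. 2031–2064, 2006.

[4] N. Ruozzi and S. Tatikonda, "Message-passing algorithms for quadratic minimization," *J. Mach. Learn. Res.*, vol. 14, pp. 2287–2314, 2013.

[5] Y. Watanabe, "Gaussian belief propagation and periodic Jacobi matrices on trees: Spectral curve, antibound poles, and fixed points," arXiv:2611.29381, 2026.

[6] Y. Bilu and N. Linial, "Lifts, discrepancy and nearly optimal spectral gap," *Combinatorica*, vol. 26, pp. 495–519, 2006.

[7] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families I: Bipartite Ramanujan graphs of all degrees," *Ann. Math.*, vol. 182, pp. 307–325, 2015.

[8] A. Jadbabaie, A. Saberi, and S. Sra, "Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time," arXiv:2609.23855, 2026.

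[9] J. Beiruty, "Counterexamples to the Bilu–Linial signing conjecture in every degree $d\ge3$ and an improved upper bound," arXiv:2611.37383, 2026.

[10] Z. Xu, "A 3-regular counterexample to the Bilu–Linial signing conjecture," arXiv:2609.15591, 2026.

[11] S. Mohanty, R. O'Donnell, and P. Paredes, "Explicit near-Ramanujan graphs of every degree," in *Proc. ACM STOC*, 2020.

[12] S. Sodin, "The Tracy–Widom law for some sparse random matrices," *J. Stat. Phys.*, vol. 136, pp. 834–841, 2009.

[13] J. Huang, T. McKenzie, and H.-T. Yau, "Ramanujan property and edge universality of random regular graphs," arXiv:2412.20263, 2024.

[14] O. J. Heilmann and E. H. Lieb, "Theory of monomer-dimer systems," *Commun. Math. Phys.*, vol. 25, pp. 190–232, 1972.

[15] J. B. Shearer, "On a problem of Spencer," *Combinatorica*, vol. 5, pp. 241–245, 1985.

[16] C. D. Godsil and I. Gutman, "On the matching polynomial of a graph," in *Algebraic Methods in Graph Theory*. North-Holland, 1981.

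[17] N. Karmarkar, R. Karp, R. Lipton, L. Lovász, and M. Luby, "A Monte-Carlo algorithm for estimating the permanent," *SIAM J. Comput.*, vol. 22, pp. 284–293, 1993.

[18] S. Mohanty and A. Rajaraman, "Eigenvalue bounds for random matrices via zerofreeness," arXiv preprint, 2025.

[19] J. K. Johnson, V. Y. Chernyak, and M. Chertkov, "Orbit-product representation and correction of Gaussian belief propagation," in *Proc. ICML*, 2009.

[20] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, pp. 439–561, 2006.

[21] P. Erdős and L. Pósa, "On independent circuits contained in a graph," *Canad. J. Math.*, vol. 17, pp. 347–352, 1965.

[22] A. Soshnikov, "Universality at the edge of the spectrum in Wigner random matrices," *Commun. Math. Phys.*, vol. 207, pp. 697–733, 1999.

[23] A. Lubotzky, R. Phillips, and P. Sarnak, "Ramanujan graphs," *Combinatorica*, vol. 8, pp. 261–277, 1988.

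[24] G. Davidoff, P. Sarnak, and A. Valette, *Elementary Number Theory, Group Theory, and Ramanujan Graphs*. Cambridge Univ. Press, 2003.

[25] M. Abért, Y. Glasner, and B. Virág, "The measurable Kesten theorem," *Ann. Probab.*, vol. 44, pp. 1601–1646, 2016.

[26] Z. Fan and A. Montanari, "How well do local algorithms solve semidefinite programs?" in *Proc. ACM STOC*, 2017.

[27] A. Musipatla, R. O'Donnell, T. Schramm, and X. Wu, "The SDP value of random 2CSPs," in *Proc. ICALP*, 2022.

[28] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge Univ. Press, 1989, pp. 148–188.
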